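# Minimax Rates of Low-Rank Learning with Convex Losses and the Rank Optimality of Regularized Dual Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized dual averaging (RDA) produces structured iterates, which are sparse under an ℓ₁-regularizer and of low rank under a nuclear-norm regularizer. We ask how much structure a model can keep while generalizing optimally, and we answer this question for rank. A learner receives $n$ examples, outputs a matrix of rank at most $k$, and is compared with the best matrix of rank at most $r\le k$ in the unit Frobenius ball. For convex 1-Lipschitz losses, the minimax expected excess risk, in the worst case over the dimension, is of order
$$n^{-1/2}+\min\big\{(r^2/n)^{1/3},\ (r^3/(nk))^{1/4},\ (r/k)^{1/2}\big\}.$$
For $k\ge 2r$, we also determine the rate for nonnegative, convex and smooth losses, including its dependence on the noise level. In both settings the bounds match up to universal constants. In particular, for Lipschitz losses and large $n$, the rate $n^{-1/2}$ requires rank of order $rn$, which is the rank that RDA uses. At smaller ranks, our learners improve on RDA at exponential cost. We show that this cost is unavoidable in the first-order oracle model.

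**Index Terms**

Regularized dual averaging, low-rank learning, stochastic convex optimization, minimax excess risk.

## I. Introduction

A large model is easier to store and to interpret if it has few nonzero entries or few nonzero singular values. Stochastic regularized dual averaging (RDA) [23] was designed to learn such models. It thresholds an average of past gradients, so its iterates inherit the structure promoted by the regularizer. With the ℓ₁-norm of the singular values, that is, the nuclear norm, the iterates have low rank.

Lei, Wang and Yuan [12] recently developed a generalization theory for ℓ₁-regularized RDA. They obtained the optimal excess risk $O(1/\sqrt n)$ for convex losses, and $O(1/n)$ for smooth losses under low noise. These guarantees concern an average of the iterates, computed with very small regularization weights during an initial phase. They do not quantify the structure of the output.

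This leaves open the question behind the method: *how structured can a statistically optimal model be, and does RDA reach that limit?* We study its spectral form, in which the output has rank at most $k$ and the comparator has rank at most $r\le k$. The comparator is then an admissible output, so any obstruction is statistical.

Two standard bounds are available for Lipschitz losses on $d\times d$ matrices. Uniform convergence gives $\sqrt{rd/n}$ up to logarithms, which is vacuous in high dimension. Convex relaxation gives $1/\sqrt n+\sqrt{r/k}$, which does not vanish at a fixed rank. Our contributions are as follows.

1. For convex Lipschitz losses, we determine the dimension-free minimax excess risk for all $n$ and $r\le k$, up to universal constants. At any fixed rank it is of order $n^{-1/3}$, even on noiseless problems.
2. For nonnegative, convex and smooth losses and $k\ge2r$, we determine the minimax excess risk as a function of a bound $\bar L\le1$ on the optimal risk. At a fixed rank, the noiseless rate is $n^{-1/2}$ instead of $n^{-1}$.
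3. For large $n$, one pass of RDA has the smallest rank, up to a constant, among all learners that attain the unconstrained minimax rate. In the smooth case it is followed by a random rank reduction. Moreover, no method making at most $e^{rk}$ first-order oracle calls improves its dependence on $k$ by more than a constant.

**Technical contributions.** The set of rank-$r$ matrices has no dimension-free cover. Our first tool replaces a cover by a data-dependent list. We run dual averaging on the two factors of the matrix and let an adviser, who knows the comparator, choose one sign per step. Enumerating all advice of length $T$ gives fewer than $2^T$ matrices of rank at most $r$. For Lipschitz losses, the best of them has expected excess risk $O(r/\sqrt T)$.

Our second tool aggregates this list. For Lipschitz losses, we show that an average of $M$ out of $N$ candidates can compete with the best candidate at cost $O(1/\sqrt n+\sqrt{\ln N/(Mn)})$. The usual sampling argument costs $1/\sqrt M$ however large $n$ is. When $M$ is small, we instead shrink the list through a sequence of coarser lists, which gives the exponent $1/3$.

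The lower bounds use exponentially many rank-$r$ projectors, only $O(k/r)$ of which are close to any $k$-dimensional subspace. A rank-$k$ output must commit to a few of them, and the sample does not reveal which to choose.

Section II reviews related work and Section III sets up the problem. Section IV states the results, Sections V and VI prove them, and Section VII concludes.

## II. Related Work

**Dual averaging and structured models.** Dual averaging is due to Nesterov [17], and its regularized form to Xiao [23]. Trade-offs between accuracy and sparsity or rank have been obtained by Maurey's sampling argument [1, 18, 21] and by greedy methods [10, 19]. Stochastic methods with low-rank iterates are studied in [3]. The lower bounds in [10, 21] concern the approximation of a dense or high-rank solution, so they do not apply to a low-rank comparator.

Statistical bounds for nuclear-norm estimators [11] and for iterative hard thresholding [24] depend on the dimension and on curvature assumptions. Computational barriers for sparse least squares are studied in [13]. We know of no published characterization of the trade-off considered here.

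**Stochastic convex optimization.** Uniform convergence fails for general convex losses in high dimension [8, 20]. Our lower bounds borrow from these works the idea that some of exponentially many candidates are never penalized by the sample. Carmon, Livni and Yehudayoff [6] sharpened the analysis of empirical risk minimization using the fact that a bounded Bregman divergence has variance controlled by its mean. We use the same fact in Lemma 11.

**Aggregation.** For the squared loss, combinations of two candidates already attain the optimal aggregation rate [2, 9]. Our aggregation bound applies to general convex losses and improves with the number of candidates averaged. Its proof uses Marton's coupling argument [14]. Our list combines the factorization of [5] with the enumeration of advice familiar from agnostic online learning [4].

## III. Problem Setup

Models are matrices $W\in\mathbb R^{d\times d}$. Rectangular matrices are covered by padding with zeros. We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

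The sample $S=(z_1,\dots,z_n)$ is drawn i.i.d. from an unknown distribution $\mathbb P$. The loss $\ell(W;z)$ is convex in $W$, and the population risk $L(W)=\mathbb E_z\ell(W;z)$ is finite. We fix a measurable subgradient $\nabla\ell$ and put $\nabla L(W)=\mathbb E_z\nabla\ell(W;z)$.

### A. Minimax Excess Risk under a Rank Budget

For integers $1\le r\le k$, let
$$\mathcal U_r=\{U:\operatorname{rank}U\le r,\ \|U\|\le1\},\qquad L^*=\min_{U\in\mathcal U_r}L(U).$$

**Definition 1** (Settings). In the *Lipschitz setting*, every $\ell(\cdot;z)$ is 1-Lipschitz. In the *smooth setting* with level $\bar L\in[0,1]$, every $\ell(\cdot;z)$ is nonnegative with a 1-Lipschitz gradient, and $L^*\le\bar L$.

**Definition 2** (Minimax excess risk). A *rank-$k$ learner* is a possibly randomized map $\mathcal A$ from samples to matrices of rank at most $k$. It may depend on $\ell,n,r,k$ and $\bar L$, and the norm of its output is unrestricted. We denote
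$$\sup_{d,\ell}\ \inf_{\mathcal A}\ \sup_{\mathbb P}\ \big(\mathbb E[L(\mathcal A(S))]-L^*\big)$$
by $\mathcal R_{\rm Lip}(n,r,k)$ in the Lipschitz setting and by $\mathcal R_{\rm sm}(n,r,k,\bar L)$ in the smooth setting.

A nonnegative convex function $f$ with a 1-Lipschitz gradient satisfies [16, 22]
$$\|\nabla f(X)\|^2\le2f(X),\qquad f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle\ge\tfrac12\|\nabla f(Y)-\nabla f(X)\|^2. \tag{III.1}$$

### B. Regularized Dual Averaging

**Definition 3** (RDA). Let $\mathcal C\ni0$ be a closed convex set, $\psi\ge0$ a convex regularizer, and $\beta>0$. Given vectors $g_1,g_2,\dots$, RDA sets $x_1=0$ and
$$x_{t+1}=\arg\min_{x\in\mathcal C}\Phi_t(x),\qquad \Phi_t(x)=\Big\langle\sum_{j\le t}g_j,x\Big\rangle+t\psi(x)+\frac\beta2\|x\|^2.$$

**Lemma 1** ([17, 23]). *For every $x\in\mathcal C$,*
$$\sum_{t=1}^T\langle g_t,x_t-x\rangle\le T\psi(x)+\frac\beta2\|x\|^2+\frac1{2\beta}\sum_{t=1}^T\|g_t\|^2.$$

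*Proof.* Strong convexity of $\Phi_{t-1}$ and $\psi\ge0$ give
$$\Phi_t(x_{t+1})-\Phi_{t-1}(x_t)\ge\langle g_t,x_{t+1}\rangle+\frac\beta2\|x_{t+1}-x_t\|^2\ge\langle g_t,x_t\rangle-\frac{\|g_t\|^2}{2\beta}.$$
Sum over $t$, and use $\Phi_0(x_1)=0$ and $\Phi_T(x_{T+1})\le\Phi_T(x)$. □

By *one-pass RDA* we mean the choice $g_t=\nabla\ell(W_t;z_t)$, with the output drawn uniformly from the iterates $W_1,\dots,W_n$. We do not average the iterates, since averaging increases the rank.

## IV. Main Results

Table I lists some consequences of the results below.

TABLE I: Orders of magnitude for large $n$.

| Setting | Excess risk with no rank budget | Excess risk at fixed $r$ and $k\ge2r$ | Rank needed for the unconstrained rate |
|---|---|---|---|
| Lipschitz | $n^{-1/2}$ | $n^{-1/3}$ | $rn$ |
| Smooth, $\bar L=1$ | $n^{-1/2}$ | $n^{-1/3}$ | $r\sqrt n$ |
| Smooth, $\bar L=0$ | $n^{-1}$ | $n^{-1/2}$ | $rn$ |

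Our benchmark is the following guarantee, which follows from standard arguments.

**Theorem 2** (Rank and risk of RDA).

(a) *In the Lipschitz setting, one-pass RDA with $\mathcal C=\mathbb R^{d\times d}$, $\psi=\|\cdot\|_*/\sqrt k$ and $\beta=\sqrt n$ is a rank-$k$ learner. Its expected excess risk is at most $1/\sqrt n+\sqrt{r/k}$.*

(b) *In the smooth setting, run one-pass RDA with $\mathcal C=\{W:\|W\|_*\le\sqrt r\}$, $\psi=0$ and $\beta=2+\sqrt{n\bar L}$. Sampling $k$ singular pairs of its output gives a rank-$k$ learner with expected excess risk at most $3\sqrt{\bar L/n}+2/n+r/(2k)$.*

### A. Convex and Lipschitz Loss

**Theorem 3** (Minimax excess risk). *For all $n\ge1$ and $1\le r\le k$,*
$$\mathcal R_{\rm Lip}(n,r,k)\asymp\frac1{\sqrt n}+\min\Big\{\Big(\frac{r^2}n\Big)^{1/3},\ \Big(\frac{r^3}{nk}\Big)^{1/4},\ \Big(\frac rk\Big)^{1/2}\Big\}.$$

**Remark 1.** For $r^2\le n$ there are three regimes. Raising the rank from $r$ to $(rn)^{1/3}$ gains only a constant factor. Between $(rn)^{1/3}$ and $n/r$, the risk decreases as $k^{-1/4}$. For $k\ge n/r$, RDA is minimax optimal.

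**Remark 2.** The minimum in Theorem 3 is a lower bound even when some matrix in $\mathcal U_r$ minimizes every observed loss. A dimension polynomial in $n$ and $r$ suffices for the lower bounds of Theorems 3 and 4. The hard losses are general convex functions. For a Lipschitz function of a single bounded linear measurement of $W$, uniform convergence gives the rate $1/\sqrt n$ already at $k=r$.

### B. Convex and Smooth Loss

**Theorem 4** (Minimax excess risk). *For all $n,r\ge1$, $k\ge2r$ and $\bar L\in[0,1]$,*
$$\mathcal R_{\rm sm}(n,r,k,\bar L)\asymp\sqrt{\frac{\bar L}n}+\frac1n+\min\Big\{\Big(\frac{\bar Lr^3}{nk}\Big)^{1/3}+\Big(\frac{r^3}{nk}\Big)^{1/2},\ \frac rk\Big\}.$$
*The lower bound holds for all $k\ge r$.*

**Remark 3.** The first two terms form the optimistic rate of [12, 22]. The last term is the price of the rank budget. Low noise reduces this price but does not remove it.

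### C. Optimality of Regularized Dual Averaging

**Corollary 5** (Rank optimality). *For every $C\ge1$ there are $c>0$ and $n_0$ such that the following holds for all $1\le r\le k$.*

(a) *If $n\ge n_0$ and $\mathcal R_{\rm Lip}(n,r,k)\le C/\sqrt n$, then $k\ge crn$. The method of Theorem 2(a) with $k=rn$ has expected excess risk at most $2/\sqrt n$.*

(b) *Let $\varepsilon_n=\sqrt{\bar L/n}+1/n$. If $\mathcal R_{\rm sm}(n,r,k,\bar L)\le C\varepsilon_n$, then $k\ge cr/\varepsilon_n$. The method of Theorem 2(b) with $k\ge r/\varepsilon_n$ has expected excess risk at most $4\varepsilon_n$.*

Corollary 5 places no limit on computation. At smaller ranks, Theorems 3 and 4 improve on Theorem 2 by evaluating the losses at exponentially many points. The next result shows that this is necessary, even without sampling noise.

**Theorem 6** (Oracle lower bound). *For all $1\le r\le k$ there is a finite family of convex 1-Lipschitz functions $f_i\ge0$, each vanishing at a point of $\mathcal U_r$, with the following property. For a suitable first-order oracle, every randomized algorithm that makes at most $e^{rk}$ calls and outputs $\widehat W$ of rank at most $k$ satisfies $\mathbb Ef_i(\widehat W)\gtrsim\sqrt{r/k}$ for some $i$. The same holds for the smooth functions $f_i^2/2$, with lower bound $r/k$.*

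## V. Proofs of the Upper Bounds

In the smooth setting we use the following implication, valid for $b\ge2$ and $y\ge0$:
$$(1-1/b)\,v\le L^*+y\quad\Longrightarrow\quad v\le L^*+2\bar L/b+2y. \tag{V.1}$$

### A. Proofs on Regularized Dual Averaging

*Proof of Theorem 2.* Every $U\in\mathcal U_r$ has $\|U\|_*\le\sqrt r$. Since $W_t$ is independent of $z_t$, convexity gives $\mathbb E\langle g_t,W_t-U\rangle\ge\mathbb EL(W_t)-L(U)$.

(a) The matrix $-\beta W_{t+1}$ is obtained by soft-thresholding the singular values of $\sum_{j\le t}g_j$ at level $t/\sqrt k$. This sum has norm at most $t$, so fewer than $k$ singular values survive. Lemma 1 gives the risk bound.

(b) Let $W$ be the output of RDA. Lemma 1 and (III.1) give $(1-1/\beta)\mathbb EL(W)\le L^*+\beta/(2n)$. By (V.1), the expected excess risk of $W$ is at most $3\sqrt{\bar L/n}+2/n$.

Let $W=\sum_js_ja_jb_j^\top$ be a singular value decomposition. Average $k$ independent copies of $\|W\|_*a_jb_j^\top$, with $j$ drawn proportionally to $s_j$ (return $0$ if $W=0$). The average has mean $W$ and variance at most $r/k$. By smoothness, this step adds at most $r/(2k)$ to the expected risk. □

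### B. A Dimension-Free List of Low-Rank Models

**Lemma 7.** *For every $T\ge1$, a randomized procedure using $T$ examples returns a nonempty list $\mathcal V\subset\mathcal U_r$ of at most $2^T-1$ matrices with the following properties.*

(a) *In the Lipschitz setting, for every fixed $U\in\mathcal U_r$,*
$$\mathbb E\min_{V\in\mathcal V}\langle\nabla L(V),V-U\rangle\le3r/\sqrt T.$$
*In particular, $\mathbb E\min_{V\in\mathcal V}L(V)\le L^*+3r/\sqrt T$.*

(b) *In the smooth setting, $\mathbb E\min_{V\in\mathcal V}L(V)\le L^*+8r\sqrt{\bar L/T}+12r^2/T$.*

*Proof.* Draw independent standard Gaussian matrices $\Xi_1,\dots,\Xi_T\in\mathbb R^{d\times r}$. For each sign string $\sigma\in\{\pm1\}^T$, define $A_t,B_t\in\mathbb R^{d\times r}$ by two coupled runs of RDA, with $\psi=0$ and a common $\beta$. Put $W_t=A_tB_t^\top$ and $G_t=\nabla\ell(W_t;z_t)$.

- The run for $A_t$ uses the set $\{\|A\|_{\rm op}\le1\}$ and the vectors $\sqrt2\,\sigma_tG_t\Xi_t$.
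- The run for $B_t$ uses the set $\{\|B\|\le1\}$ and the vectors $G_t^\top A_t$.

Then $W_t\in\mathcal U_r$, and $W_t$ depends on $\sigma$ only through $\sigma_1,\dots,\sigma_{t-1}$. Let $\mathcal V$ consist of the matrices $W_t$ for all $t\le T$ and all $\sigma$. It has at most $\sum_{t\le T}2^{t-1}=2^T-1$ elements.

Fix $U\in\mathcal U_r$. A singular value decomposition gives $U=AB^\top$ with $\|A\|_{\rm op}\le1$, $\|A\|^2\le r$ and $\|B\|\le1$. We have
$$\langle G_t,W_t-U\rangle=\langle G_t^\top A_t,B_t-B\rangle+\langle G_t^\top(A_t-A),B\rangle\le\langle G_t^\top A_t,B_t-B\rangle+\|G_t^\top(A_t-A)\|.$$

Follow the string in which $\sigma_t$ is the sign of $\langle G_t\Xi_t,A_t-A\rangle$. Given the past and $z_t$, this inner product is a centered Gaussian with standard deviation $\|G_t^\top(A_t-A)\|$. The mean absolute value of a standard Gaussian exceeds $1/\sqrt2$. Hence
$$\mathbb E\|G_t^\top(A_t-A)\|\le\mathbb E\langle\sqrt2\,\sigma_tG_t\Xi_t,A_t-A\rangle.$$
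Also $\mathbb E\|G_t\Xi_t\|^2=r\,\mathbb E\|G_t\|^2$ and $\|G_t^\top A_t\|\le\|G_t\|$. Along this string $W_t$ is independent of $z_t$. Applying Lemma 1 to both runs therefore gives
$$\sum_{t=1}^T\mathbb E\langle\nabla L(W_t),W_t-U\rangle\le r\beta+\frac{3r}{2\beta}\sum_{t=1}^T\mathbb E\|G_t\|^2.$$

For (a), take $\beta=\sqrt T$ and bound the minimum by the average. For (b), take $\beta=3rb$ with $b=2+\sqrt{\bar LT}/r$, and let $U$ attain $L^*$. Convexity and (III.1) give
$$\Big(1-\frac1b\Big)\frac1T\sum_{t=1}^T\mathbb EL(W_t)\le L^*+\frac{3r^2b}T,$$
and (V.1) completes the proof. □

### C. Aggregation with Few Candidates

Fix $V_1,\dots,V_N\in\mathcal U_r$ and $K>0$ with $\ln N\le K$. For $\pi$ in the probability simplex $\Delta_N$, write $V\pi=\sum_i\pi_iV_i$. Given cost vectors $c_1,\dots,c_{n'}\in\mathbb R^N$ and $\beta,\gamma>0$, we run dual averaging on $\Delta_N$ with a combined regularizer:
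$$\pi^{t+1}=\arg\min_{\pi\in\Delta_N}\Big\{\sum_{j\le t}\langle c_j,\pi\rangle+\frac\beta2\|V\pi\|^2+\gamma\,\mathrm{KL}(\pi\,\|\,\mathrm{unif})\Big\},\qquad t\ge0. \tag{V.2}$$

**Lemma 8.** *Let*
$$u_t=\langle c_t,\pi^{t+1}\rangle+\frac\beta2\|V\pi^{t+1}-V\pi^t\|^2+\gamma\,\mathrm{KL}(\pi^{t+1}\|\pi^t).$$
*Then $\sum_{t\le n'}u_t\le\sum_{t\le n'}c_t(i)+\beta/2+\gamma K$ for every $i$.*

*Proof.* Each $\pi^t$ has positive entries. By first-order optimality, the objective defining $\pi^t$ exceeds its minimum at any $\rho$ by exactly $\frac\beta2\|V\rho-V\pi^t\|^2+\gamma\mathrm{KL}(\rho\|\pi^t)$. Thus $u_t$ is the difference of two consecutive minimum values in (V.2). The first minimum value is nonnegative, and the last is at most the value at the $i$-th vertex. □

Since $(1-x)_+^2\le2(x\ln x-x+1)$ for $x\ge0$, all $\pi,\rho\in\Delta_N$ with $\pi>0$ satisfy
$$\sum_i\pi_i(1-\rho_i/\pi_i)_+^2\le2\,\mathrm{KL}(\rho\|\pi). \tag{V.3}$$
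The next lemma shows that averaging $M$ candidates divides the entropy cost by about $M$.

**Lemma 9.** *Let $\pi,\rho\in\Delta_N$ with $\pi>0$. Let $X=\frac1M\sum_{j\le M}V_{I_j}$, where the $I_j$ are i.i.d. with law $\pi$. Put $f=\ell(\cdot;z)$ and $g=\mathbb E\nabla f(X)$. Then*
$$\mathbb Ef(X)-\sum_i\rho_if(V_i)-\|g\|\,\|V\rho-V\pi\|\le\begin{cases}\sqrt{8\,\mathrm{KL}(\rho\|\pi)/M}&\text{in the Lipschitz setting,}\\[2pt] 4\,\mathrm{KL}(\rho\|\pi)/(M-1)&\text{in the smooth setting, if }M\ge2.\end{cases}$$

*Proof.* Let $(I_j,I_j')$ be i.i.d. pairs drawn from a maximal coupling of $\pi$ and $\rho$. Thus $\Pr(I_j'\ne i\mid I_j=i)=(1-\rho_i/\pi_i)_+$. Put $\zeta_j=\mathbb E[V_{I_j'}-V_{I_j}\mid I_j]$. The $\zeta_j$ are i.i.d. with mean $V\rho-V\pi$. Since $\|V_i-V_{i'}\|\le2$, (V.3) gives $\mathbb E\|\zeta_j\|^2\le8\,\mathrm{KL}(\rho\|\pi)$.

Let $G=\nabla f(X)$ and $s^2=\mathbb E\|G-g\|^2$, and define
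$$D_j=f(V_{I_j'})-f(X)-\langle G,V_{I_j'}-X\rangle\ge0.$$
Average over $j$ and take expectations. Since $G$ is a function of $I_1,\dots,I_M$, we obtain
$$\mathbb Ef(X)-\sum_i\rho_if(V_i)=-\mathbb ED_1-\mathbb E\Big\langle G,\frac1M\sum_j\zeta_j\Big\rangle\le-\mathbb ED_1+\|g\|\,\|V\rho-V\pi\|+s\sqrt{\frac{8\,\mathrm{KL}(\rho\|\pi)}M}.$$
The last step centers both factors and applies the Cauchy–Schwarz inequality. In the Lipschitz setting $s\le1$, and the claim follows.

In the smooth setting, the variables $\mathbb E[G\mid I_j]-g$ are projections of $G-g$ onto mutually orthogonal subspaces of $L^2$. Their norms are equal by symmetry, so each has second moment at most $s^2/M$. The matrix $\nabla f(V_{I_1'})$ is a function of $(I_1,I_1')$, and $\mathbb E[G\mid I_1,I_1']=\mathbb E[G\mid I_1]$. Hence (III.1) gives
$$2\,\mathbb ED_1\ge\mathbb E\|G-\nabla f(V_{I_1'})\|^2\ge\mathbb E\|G-\mathbb E[G\mid I_1]\|^2\ge(1-1/M)s^2.$$
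Substituting this bound and maximizing over $s$ proves the claim. □

**Lemma 10.** *Using $n'$ examples, one can output an average $X$ of $M$ of the matrices $V_i$, with repetitions allowed, such that the following holds.*

(a) *In the Lipschitz setting, $\mathbb EL(X)\le\min_iL(V_i)+1/\sqrt{n'}+\sqrt{8K/(Mn')}$.*

(b) *In the smooth setting, for $M\ge2$ and any chosen $\beta\ge2$,*
$$\Big(1-\frac1\beta\Big)\mathbb EL(X)\le\min_iL(V_i)+\frac\beta{2n'}+\frac{4K}{(M-1)n'}.$$

*Proof.* Run (V.2) with $c_t(i)=\ell(V_i;z_t)$. Choose $t\le n'$ uniformly, and average $M$ independent draws from $\pi^t$.

Let $F_t$ and $g_t$ be the quantities $\mathbb Ef(X)$ and $g$ of Lemma 9 for $\pi=\pi^t$ and $z=z_t$. Since $\pi^t$ is independent of $z_t$, the expected risk of the output is $\frac1{n'}\sum_t\mathbb EF_t$. We apply Lemma 9 with $\rho=\pi^{t+1}$, followed by Young's inequality.

For (a), this gives $F_t\le u_t+1/(2\beta)+2/(\gamma M)$. Take $\beta=\sqrt{n'}$ and $\gamma=\sqrt{2n'/(MK)}$, and use Lemma 8.

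For (b), take $\gamma=4/(M-1)$. Then $F_t\le u_t+\|g_t\|^2/(2\beta)$. Jensen's inequality and (III.1) give $\|g_t\|^2\le2F_t$, and Lemma 8 applies again. □

The next lemma selects a single candidate. It is accurate when a good candidate has a small Bregman divergence from a given anchor.

**Lemma 11.** *Consider the Lipschitz setting, and fix an anchor $C\in\mathcal U_r$ and $\kappa\in(0,1]$. Using $n'$ examples, one can output $X\in\{V_1,\dots,V_N\}$ such that, for every $i$,*
$$\mathbb EL(X)\le L(V_i)+\kappa\big(L(V_i)-L(C)+\langle\nabla L(C),C-V_i\rangle\big)+\frac1{\sqrt{n'}}+\frac{8K}{\kappa n'}.$$

*Proof.* Put $f_t(i)=\ell(V_i;z_t)$ and
$$b_t(i)=f_t(i)-\ell(C;z_t)-\langle\nabla\ell(C;z_t),V_i-C\rangle\in[0,4].$$
Run (V.2) with $c_t=f_t+\kappa b_t$, $\beta=\sqrt{n'}$ and $\gamma=8/\kappa$. Output one draw from $\pi^t$, with $t\le n'$ uniform.

Writing $\pi=\pi^t$ and $\rho=\pi^{t+1}$, we have
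$$\langle f_t,\pi\rangle-\langle c_t,\rho\rangle=\langle\nabla\ell(C;z_t),V\pi-V\rho\rangle+(1+\kappa)\langle b_t,\pi-\rho\rangle-\kappa\langle b_t,\pi\rangle.$$
By the Cauchy–Schwarz inequality, (V.3) and $b_t(i)^2\le4b_t(i)$,
$$\langle b_t,\pi-\rho\rangle\le\sqrt{8\,\mathrm{KL}(\rho\|\pi)\langle b_t,\pi\rangle}.$$
The two terms involving $b_t$ therefore sum to at most $2(1+\kappa)^2\mathrm{KL}(\rho\|\pi)/\kappa\le\gamma\,\mathrm{KL}(\rho\|\pi)$. Thus $\langle f_t,\pi^t\rangle\le u_t+1/(2\beta)$. Apply Lemma 8 and take expectations. □

### D. Proofs on Excess Risk Bounds

The zero matrix has excess risk at most 2 in both settings, so we may assume $n\ge8$. In the rest of the paper, let
$$x=\frac{r^3}{nk}.$$

*Proof of the upper bound in Theorem 3.* We give one learner for each term of the minimum. Theorem 2(a) handles $\sqrt{r/k}$.

**The term $x^{1/4}$.** We may assume $x^{1/4}\le\sqrt{r/k}$, which means $rk\le n$. Apply Lemma 7 with $T=\lfloor\sqrt{nrk}/2\rfloor\in[1,n/2]$. Then apply Lemma 10 to the remaining examples, with $K=T$ and $M=\lfloor k/r\rfloor$. The output has rank at most $Mr\le k$, and its expected excess risk is
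$$\lesssim\frac r{\sqrt T}+\frac1{\sqrt n}+\sqrt{\frac{Tr}{kn}}\lesssim\frac1{\sqrt n}+x^{1/4}.$$

**The term $(r^2/n)^{1/3}$.** We may assume $r^2\le n$, since otherwise the zero matrix suffices. Let $T_0=16^J$ be the largest power of 16 not exceeding $(rn)^{2/3}/4$. Then $1\le T_0\le n/4$. Set
$$T_j=16^{J-j},\qquad\kappa_j=5^{-j},\qquad n_j=\lfloor n2^{-j-1}\rfloor\ge n2^{-j-2}\qquad(0\le j\le J).$$
Since $\sum_{j\ge0}T_j+\sum_{j\ge1}n_j\le n$, we can use disjoint blocks of examples of these sizes.

Let $\mathcal V_0,\dots,\mathcal V_J$ be independent lists from Lemma 7, with parameters $T_0,\dots,T_J$. Put $\mathcal Q_0=\mathcal V_0$. For $j\ge1$, apply Lemma 11 to the candidates $\mathcal Q_{j-1}$ once for each anchor $C\in\mathcal V_j$. All these applications use $\kappa_j$, $K=T_{j-1}$ and the same block of $n_j$ examples. Let $\mathcal Q_j$ be the list of their outputs.

Then $\mathcal Q_j\subset\mathcal U_r$ and $|\mathcal Q_j|\le2^{T_j}-1$. In particular, $\mathcal Q_J$ has a single element, which we return.

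Let $e_j=\mathbb E\min_{V\in\mathcal Q_j}L(V)-L^*$, so that $e_0\le3r/\sqrt{T_0}$. Let $V$ be the best element of $\mathcal Q_{j-1}$, and let $C\in\mathcal V_j$ minimize $\langle\nabla L(C),C-V\rangle$. The matrix $V$ is independent of $\mathcal V_j$, and $L(C)\ge L^*$. Lemma 7(a) with $U=V$ therefore gives
$$\mathbb E\big[L(V)-L(C)+\langle\nabla L(C),C-V\rangle\big]\le e_{j-1}+3r/\sqrt{T_j}.$$
Applying Lemma 11 conditionally on $\mathcal Q_{j-1}$ and $\mathcal V_j$, we obtain
$$e_j\le(1+5^{-j})e_{j-1}+3\Big(\frac45\Big)^j\frac r{\sqrt{T_0}}+\sqrt{\frac{2^{j+2}}n}+512\Big(\frac58\Big)^j\frac{T_0}n.$$
The product of the factors $1+5^{-j}$ is at most $e^{1/4}$, and $2^J\le n^{1/4}$. Since $T_0\asymp(rn)^{2/3}$, we conclude that
$$e_J\lesssim r/\sqrt{T_0}+n^{-3/8}+T_0/n\lesssim(r^2/n)^{1/3}.\qquad\square$$

*Proof of the upper bound in Theorem 4.* Let $\varepsilon=\max\{(\bar Lx)^{1/3},\sqrt x\}$. If $\varepsilon>r/k$, use Theorem 2(b).

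Otherwise, set $T=\lfloor\varepsilon nk/(2r)\rfloor\le n/2$. Since $\varepsilon nk/r\ge\sqrt{nrk}\ge2$, we have $T\ge\varepsilon nk/(4r)=\varepsilon r^2/(4x)$. Hence $r^2/T\le4\varepsilon$ and $r\sqrt{\bar L/T}\le2\varepsilon$. By Lemma 7(b), the best element of the list has expected excess risk at most $64\varepsilon$.

Apply Lemma 10(b) with $n'=n-T$, $K=T$, $M=\lfloor k/r\rfloor\ge2$ and $\beta=2+\sqrt{n\bar L}$. Since $M-1\ge k/(3r)$, we have $K/((M-1)n')\le3\varepsilon$. By (V.1), the expected excess risk is $\lesssim\sqrt{\bar L/n}+1/n+\varepsilon$. □

## VI. Proofs of the Lower Bounds

The terms $1/\sqrt n$ and $\sqrt{\bar L/n}+1/n$ are classical. They already arise for $d=1$, as shown in the Appendix. Here we prove the terms caused by the rank budget.

### A. A Hard Family of Low-Rank Matrices

We use two standard facts [7] about a $D\times q$ matrix with i.i.d. $\mathcal N(0,1/D)$ entries, where $q\le D$.

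- The means of its extreme singular values lie in $[1-\sqrt{q/D},1+\sqrt{q/D}]$.
- A function of the matrix that is 1-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $e^{-Dt^2/2}$.

**Lemma 12.** *Let $D\ge256k$ be an integer and let $\eta\in(0,1]$. Put*
$$m=\lceil64k/r\rceil,\qquad N=\lceil e^{rD/64}\rceil,\qquad\delta=\sqrt{r/D},\qquad d=D+r\lceil4\ln N/\eta\rceil.$$
*There are $U_1,\dots,U_N\in\mathcal U_r$ and a matrix $\Gamma$ with $\|\Gamma\|=1$ such that, writing $U\rho=\sum_i\rho_iU_i$, the following holds.*

(a) *For all $\pi,\rho\in\Delta_N$, we have $\|U\pi-U\rho\|^2\ge\frac14\|\pi-\rho\|_2^2-\eta$.*

(b) *For every $W$ of rank at most $k$ there is a set $H\subset[N]$ with $|H|<m$ and the following property. For every $\rho\in\Delta_N$, the matrix $Y=U\rho-W$ and the weight $a=\sum_{j\notin H}\rho_j$ satisfy*
$$\|Y\|\ge\delta a/4,\qquad\langle\Gamma,Y\rangle\ge\delta a/4-\sqrt{k/D}\,\|Y\|.$$

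*Proof.* **Subspaces.** Draw $2N$ independent $D\times r$ Gaussian matrices as above. Each has smallest singular value below $3/4$ with probability at most $e^{-4}$. By Markov's inequality, more than $N$ of them do so with probability at most $2e^{-4}$.

Let $\Theta$ be the concatenation of $m$ of these matrices, and note that $64k\le mr\le65k$. Put $F(\Theta)=\max_P\|P\Theta\|$, where $P$ ranges over the rank-$k$ orthogonal projectors. The function $F$ is 1-Lipschitz, and
$$\mathbb EF\le\sqrt k\,\mathbb E\|\Theta\|_{\rm op}\le2\sqrt k\le\sqrt{mr}/4.$$
Hence $F^2>mr/4$ with probability at most $e^{-Dmr/32}$. A union bound over at most $(2N)^m$ choices gives total probability at most $(4e^{-rD/64})^m\le4e^{-4}$.

We can therefore fix $\Theta_1,\dots,\Theta_N$ with all singular values at least $3/4$, such that $F^2\le mr/4$ for any $m$ of them. Let $Q_i\in\mathbb R^{D\times r}$ be an orthonormal basis of the column space of $\Theta_i$. If $\|PQ_i\|^2\ge r/2$, then $\|P\Theta_i\|^2\ge9r/32>r/4$. Consequently, for every rank-$k$ orthogonal projector $P$,
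$$\#\{i:\|PQ_i\|^2\ge r/2\}<m. \tag{VI.1}$$

**Matrices.** Choose unit vectors $y_1,\dots,y_N$ in dimension $\lceil4\ln N/\eta\rceil$ with $\langle y_i,y_j\rangle^2\le\eta$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Define
$$X_i=\frac1{\sqrt2}\begin{pmatrix}Q_i\\ y_i\otimes I_r\end{pmatrix},\qquad U_i=\frac{X_iX_i^\top}{\sqrt r},\qquad\Gamma=\frac1{\sqrt D}\begin{pmatrix}I_D&0\\0&0\end{pmatrix}.$$
The columns of $X_i$ are orthonormal, so $U_i\in\mathcal U_r$. The lower right blocks of $U_i$ and $U_j$ have inner product $\langle y_i,y_j\rangle^2/4$. Since $\|\pi-\rho\|_1\le2$, this proves (a).

For (b), let $P$ be a rank-$k$ orthogonal projector whose range contains the columns of the upper left $D\times D$ block $W_{11}$. Let $H$ be the set in (VI.1). Since $(I-P)W_{11}=0$,
$$\operatorname{tr}\big((I-P)Y_{11}\big)=\frac1{2\sqrt r}\sum_j\rho_j\|(I-P)Q_j\|^2\ge\frac{a\sqrt r}4.$$
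The first inequality of (b) follows from $\|I-P\|\le\sqrt D$. The second follows from $|\operatorname{tr}(PY_{11})|\le\sqrt k\,\|Y\|$. □

### B. Proofs on Statistical Lower Bounds

Both proofs use the following construction. Let $\varepsilon\in(0,1]$ be the target lower bound. The parameters $\nu\in(0,r/k]$ and $\tau\ge0$ are chosen later. Apply Lemma 12 with $D=\lceil256r/\nu\rceil$ and $\eta=10^{-6}\varepsilon^2$, and put
$$p=\min\{1/2,\ r^2/(\nu n)\}.$$
Then $\delta\ge\sqrt\nu/17$, $m\le65k/r$ and $e^{2pn}\le\sqrt N$.

For $z\in\{0,1\}^N$, let $\mathcal K_z=\operatorname{conv}\{U_j:z_j=0\}$. If $z$ has no zero entry, let $\mathcal K_z$ be the convex hull of all the $U_j$. The candidate distributions $\mathbb P_1,\dots,\mathbb P_N$ below satisfy $z_i=0$ under $\mathbb P_i$.

Given $W$ of rank at most $k$, choose $\rho=\rho(W)\in\Delta_N$ measurably so that $U\rho$ is the projection of $W-\tau\Gamma$ onto $\operatorname{conv}\{U_1,\dots,U_N\}$. Take $H$, $Y$ and $a$ from Lemma 12(b), and put $b=\sum_{j\in H\setminus\{i\}}\rho_j$. Then $a+b\ge1-\rho_i$.

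The projection inequality gives $\|U\pi-W+\tau\Gamma\|^2\ge\|Y+\tau\Gamma\|^2+\|U\pi-U\rho\|^2$ for every $\pi\in\Delta_N$. By Lemma 12(a), whenever $z$ has a zero entry,
$$\operatorname{dist}^2(W-\tau\Gamma,\mathcal K_z)\ge\|Y+\tau\Gamma\|^2+\Big(\frac14\sum_jz_j\rho_j^2-\eta\Big)_+. \tag{VI.2}$$

In each proof we give a reference distribution $\mathbb P_0$ and a function $\Lambda(S)$ such that $d\mathbb P_i^n/d\mathbb P_0^n\le\Lambda$ for all $i$ and $\mathbb E_0\Lambda\le e^{2pn}$. Since $\sum_i\rho_i=1$, every rank-$k$ learner then satisfies
$$\frac1N\sum_{i=1}^N\mathbb E_i\,\rho_i(\mathcal A(S))\le\frac{\mathbb E_0\Lambda}N\le N^{-1/2}\le e^{-2}. \tag{VI.3}$$

*Proof of the lower bound in Theorem 3.* Let $\varepsilon=\min\{(r^2/n)^{1/3},x^{1/4},\sqrt{r/k}\}$, $\nu=\varepsilon^2$ and $\tau=0$. Then $r^2/(\nu n)$ and $1$ are both at least $\max\{\varepsilon,\varepsilon^2k/r\}$. Therefore
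$$p\ge\varepsilon/2,\qquad p/m\ge\varepsilon^2/130,\qquad\min\Big\{\delta,\frac p{\sqrt{1+pm}}\Big\}\ge\frac\varepsilon{17}.$$

Take $\ell(W;z)=\operatorname{dist}(W,\mathcal K_z)$, which is convex and 1-Lipschitz. Under $\mathbb P_0$, the $z_j$ are independent Bernoulli$(p)$ variables. Under $\mathbb P_i$, we reset $z_i$ to zero. We can take $\Lambda=(1-p)^{-n}\le e^{2pn}$. The risk $L_i$ under $\mathbb P_i$ vanishes at $U_i$.

Put $H'=H\setminus\{i\}$. The Cauchy–Schwarz inequality, independence and Jensen's inequality give
$$\mathbb E_{z\sim\mathbb P_i}\Big(\sum_{j\in H'}z_j\rho_j^2\Big)^{1/2}\ge\sum_{j\in H'}\rho_j\,\mathbb E\frac{z_j}{\big(1+\sum_{l\in H'\setminus\{j\}}z_l\big)^{1/2}}\ge\frac{pb}{\sqrt{1+pm}}.$$
By (VI.2) and Lemma 12(b),
$$L_i(W)+\sqrt\eta\ge\max\Big\{\frac{\delta a}4,\ \frac{pb}{2\sqrt{1+pm}}\Big\}\ge\frac{\varepsilon(1-\rho_i)}{136}.$$
By (VI.3), the expected excess risk averaged over $i$ is at least $(1-e^{-2})\varepsilon/136-\varepsilon/1000\ge\varepsilon/200$. □

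*Proof of the lower bound in Theorem 4.* Let $\varepsilon=\min\{\max\{(\bar Lx)^{1/3},\sqrt x\},\,r/k\}$. We distinguish two cases.

- If $\varepsilon\le\sqrt x$, take $\nu=\varepsilon$ and $\tau=0$.
- Otherwise $\bar L\ge\varepsilon^3/x>\varepsilon$. Take $\nu=\varepsilon^2/\bar L$ and $\tau=\varepsilon/(600\delta)\le\sqrt{\bar L}$.

In both cases $\nu\le\varepsilon\le r/k$ and $x/\nu\ge\varepsilon$, so $p\ge\varepsilon k/(2r)$. It follows that
$$\min\Big\{\frac{\delta^2}{32}+\frac{\tau\delta}2,\ \frac p{8m}\Big\}\ge10^{-4}\varepsilon,\qquad\frac{2\tau^2k}D=\frac{2\tau^2\delta^2k}r\le\frac\varepsilon{180000}. \tag{VI.4}$$

An example is now a pair $(\iota,z)$, where $\iota$ is Bernoulli$(p)$. Under $\mathbb P_0$, we set $z=0$ if $\iota=0$, and draw $z$ uniformly if $\iota=1$. Under $\mathbb P_i$, we reset $z_i$ to zero. We can take $\Lambda=2^{\iota_1+\dots+\iota_n}$, whose mean is $(1+p)^n\le e^{2pn}$.

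The loss is $\frac12\operatorname{dist}^2(W-\tau\Gamma,\mathcal K_z)$. It is nonnegative and convex, and its gradient is 1-Lipschitz. Under $\mathbb P_i$ we have $L^*\le L_i(U_i)\le\tau^2/2\le\bar L$.

Lemma 12(b) and Young's inequality give
$$\|Y+\tau\Gamma\|^2-\tau^2\ge\frac12\|Y\|^2+\frac{\tau\delta a}2-\frac{2\tau^2k}D\ge\Big(\frac{\delta^2}{32}+\frac{\tau\delta}2\Big)a^2-\frac{2\tau^2k}D.$$
Under $\mathbb P_i$, the mean of $\sum_jz_j\rho_j^2$ is $\frac p2\sum_{j\ne i}\rho_j^2\ge pb^2/(2m)$. Combining these bounds with (VI.2), (VI.4) and $a^2+b^2\ge(1-\rho_i)^2/2$ yields
$$2\big(L_i(W)-L^*\big)\ge\frac{10^{-4}\varepsilon(1-\rho_i)^2}2-\frac\varepsilon{180000}-\eta.$$
By (VI.3) and Jensen's inequality, the expected excess risk averaged over $i$ is at least $10^{-5}\varepsilon$. □

If $\varepsilon<1/n$, the one-dimensional bounds of the Appendix already dominate. Otherwise $1/\nu$ and $1/\eta$ are $O(n^2)$, so $d$ is polynomial in $n$ and $r$, as stated in Remark 2.

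### C. Proofs on the Optimality of Regularized Dual Averaging

*Proof of Corollary 5.* The upper bounds follow from Theorem 2. Below, $C'$ is a universal multiple of $C$.

(a) One of the three terms of the minimum in Theorem 3 is at most $C'/\sqrt n$. For $n>C'^6$ it is not the first. The second gives $k\ge r^3n/C'^4$, and the third gives $k\ge rn/C'^2$.

(b) If $r/k\le C'\varepsilon_n$, we are done. Otherwise $(\bar Lx)^{1/3}+\sqrt x\le C'\varepsilon_n$. If $\bar L\ge1/n$, then $\varepsilon_n^2\le4\bar L/n$, and the first term gives $r^3/k\le4C'^3\varepsilon_n$. If $\bar L<1/n$, then $\varepsilon_n\le2/n$, and the second term gives $r^3/k\le2C'^2\varepsilon_n$. □

*Proof of Theorem 6.* We use an indistinguishability argument in the tradition of [15]. Apply Lemma 12 with $D=1024k$ and $\eta=1$, so that $N\ge e^{16rk}\ge4m(e^{rk}+1)$. Define
$$\mathcal C_0=\{U\rho:\rho\in\Delta_N,\ \max_j\rho_j\le1/(2m)\},\qquad\mathcal C_i=\operatorname{conv}(\mathcal C_0\cup\{U_i\}),\qquad f_i=\operatorname{dist}(\cdot,\mathcal C_i).$$
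By Lemma 12(b), every matrix of rank at most $k$ has distance at least $\delta/8=\sqrt{r/k}/256$ from $\mathcal C_0$.

Let the oracle return the projection of the query onto $\mathcal C_i$. This determines the value and a subgradient of both $f_i$ and $f_i^2/2$.

Let $W^\circ$ be the projection of $W$ onto $\mathcal C_0$. Say that $W$ *exposes* $i$ if $\langle W-W^\circ,U_i-W^\circ\rangle>0$. Fewer than $2m$ indices are exposed, since the average of $2m$ such $U_i$ would lie in $\mathcal C_0$ and contradict the optimality of $W^\circ$. If $i$ is not exposed, then $W^\circ$ is also the projection of $W$ onto $\mathcal C_i$.

Fix the random bits of the algorithm and run it with the oracle of $\mathcal C_0$. Its queries and its output together expose at most $2m(e^{rk}+1)\le N/2$ indices. For every other $i$, the run with the oracle of $\mathcal C_i$ is identical, and $f_i(\widehat W)\ge\delta/8$. Averaging over $i$ and the random bits proves both claims. □

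## VII. Conclusion

We determined the dimension-free minimax excess risk of rank-$k$ learners against rank-$r$ comparators, for convex Lipschitz losses and, when $k\ge2r$, for nonnegative convex smooth losses. A fixed rank budget changes the exponent of the learning rate. For large samples, recovering the unconstrained rate takes as much rank as the RDA methods of Theorem 2 use, up to a constant. Improving on those methods at smaller ranks takes exponentially many oracle calls. We have not treated smooth losses with $r\le k<2r$, strongly convex losses, or high-probability guarantees.

## Appendix

### A. One-Dimensional Lower Bounds

These are standard two-point arguments; see also [15, 22]. Take $d=1$, so that $\mathcal U_r=[-1,1]$. Let $z\in\{-1,0,1\}$, and let $\sigma\in\{\pm1\}$ be uniform.

**The square-root terms.** Let $h(u)=u^2/2$ for $|u|\le1$, and $h(u)=|u|-1/2$ otherwise. The loss $\ell(w;z)=|z|\,h(2-zw)$ is nonnegative, convex and 1-Lipschitz, and its derivative is 1-Lipschitz.

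For $q\in[1/(2n),1]$ and $\theta=1/(5\sqrt{nq})$, let $\mathbb P_\sigma(z=\pm1)=q(1\pm\sigma\theta)/2$. Put $\varphi(w)=(h(2-w)-h(2+w))/2$, so that $|\varphi|\le2$. Then
$$L_\sigma(w)\ge q\big(3/2+\sigma\theta\varphi(w)\big),\qquad L_\sigma(\sigma)=q(3/2-\theta).$$
We have $\mathrm{KL}(\mathbb P_+^n\|\mathbb P_-^n)\le3nq\theta^2$. By Pinsker's inequality, the total variation distance between these laws is at most $1/4$. The average excess risk is therefore at least $q\theta/2=\sqrt{q/n}/10$. Take $q=1$ in the Lipschitz setting, and $q=\bar L/2$ in the smooth setting when $\bar L\ge1/n$.

**The term $1/n$.** Take $\ell(w;z)=|z|(w-z)^2/2$. Let $z=\sigma$ with probability $q=1/(2n)$, and $z=0$ otherwise. Then $L^*=0$. With probability at least $1/2$ all examples are zero, and on this event the risk averaged over $\sigma$ is at least $q/2$. This gives the lower bound $1/(8n)$ for every $\bar L\ge0$, which also covers the case $\bar L<1/n$.
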